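# The Exact Uniform Approximation Exponent of Linear Non-Negative Models in Dimension Nine and Above

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear non-negative model keeps its outputs non-negative through finitely many linear inequalities on its coefficients. Kim's inverse M-kernel model is an example, and it is universal on the line. We ask how flexible any such model can be in $d$ dimensions, whatever its kernel, basis or auxiliary variables. Suppose that one fixed model must approximate every non-negative function in the unit ball of $C^s(\mathbb R^d)$ within $\varepsilon$, uniformly on the unit cube. If $d\ge9$ or $s\le3$, we prove that the least number of inequalities is
$$\varepsilon^{-\max\{d/s,\ (d-3)/2\}+o(1)}.$$
For $d\ge9$, linear non-negative models therefore match the unconstrained exponent up to smoothness $2d/(d-3)$, and the exponent improves no further. In every dimension $d\ge2$, even the squares of affine functions require a power of $1/\varepsilon$ inequalities. We also show that polyhedral approximation of the cone of $n\times n$ positive semi-definite matrices,, for fixed $n\ge8$, has exponent exactly $(n-4)/2$.

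## 1 Introduction

Densities and intensities are non-negative, and a model that enforces this by linear inequalities is easy to fit and to integrate. The usual objection is that such models lack flexibility, which has led to quadratic models with a semi-definite constraint [11]. Kim [8] challenged this trade-off by constructing a linear universal approximator of non-negative functions on the line. He left open whether similar models can handle multi-dimensional inputs, and whether they can be smoother.

Behind both questions lies one that does not depend on the kernel: **how much representation power must be given up when non-negativity is enforced by linear inequalities?** Without the constraint, about $\varepsilon^{-d/s}$ basis functions approximate a $C^s$ ball within $\varepsilon$. Multilinear interpolation preserves non-negativity and matches this count for $s\le2$, but then stays at $\varepsilon^{-d/2}$.

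In this paper, we determine the optimal exponent for every $s$ when $d\ge9$, and for $s\le3$ in every dimension. Two results meet.

- In every dimension $d\ge2$, any linear non-negative model for the squares of affine functions needs at least $c\,\varepsilon^{-\max\{(d-1)/4,\,(d-3)/2\}}$ inequalities.
- For $2<s\le3$, a recursive construction attains the exponent $\max\{d/s,(d-3)/2\}$. It shares one small model among many pieces of the domain and cancels the unwanted copies exactly.

Section 2 reviews earlier work and gives two elementary lemmas. Section 3 states and proves the main theorem. Section 4 draws consequences for kernel models and semi-definite constraints, and Section 5 discusses limitations.

## 2 Background

### 2.1 Linear Non-Negative Models

Let $\mathcal X=[0,1]^d$.

**Definition 1** (Model and size). Let $\psi_1,\dots,\psi_n$ be bounded Borel functions on $\mathcal X$, and let $A\in\mathbb R^{N\times n}$. The set
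$$\Big\{\sum_i\alpha_i\psi_i:\ A\alpha\ge0\Big\}\tag{1}$$
is a *linear non-negative model of size $N$* if all its members are non-negative on $\mathcal X$. For a class $\mathcal F$, let $N(\mathcal F,\varepsilon)$ be the least size of a model that contains, for each $f\in\mathcal F$, some $g$ with $\sup_{\mathcal X}|f-g|\le\varepsilon$.

The number $n$ is unrestricted, so auxiliary variables and linear equations are free. Kernel expansions on $N$ centers with non-negative coefficients correspond to $A=I$. Inverse M-kernel models [8] correspond to $A=K+\eta I$, where $K$ is the Gram matrix. The models of [10, 12] are also of this form.

Write $s=k+\sigma$ with $k$ an integer and $0<\sigma\le1$. Let $\mathcal F_d^s$ consist of the functions $f:\mathbb R^d\to[0,\infty)$ whose derivatives of order at most $k$ are bounded by 1, and whose derivatives of order $k$ are $\sigma$-Hölder with constant 1. For $2<s\le3$, let $[f]$ denote the largest $(s-2)$-Hölder constant of the second derivatives of $f$.

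### 2.2 Known Limits

Korovkin's saturation theorem [9] limits positive linear polynomial operators to second order. It does not cover (1), where the coefficients may depend nonlinearly on the target.

Models of the form (1) are polyhedral lifts in the sense of Yannakakis [14], and lifts can be very small. Ben-Tal and Nemirovski [2] approximate the three-dimensional second-order cone with $O(\log(1/\varepsilon))$ inequalities. This covers all non-negative quadratics in one variable.

For positive semi-definite matrices, lower bounds are known as the matrix size grows [3, 6]. Fawzi [5] also showed that the $3\times3$ cone has no exact second-order cone lift. We know of no published lower bound that is a power of $1/\varepsilon$ at fixed matrix size.

### 2.3 Dictionaries

A *dictionary* is a finite set of bounded non-negative Borel functions. Its *cone* consists of their non-negative combinations, and is a model whose size is that of the dictionary. Part (i) below is Yannakakis's factorization argument [14].

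**Lemma 1** (Normal form).

*(i) Every model of size $N$ lies in the cone of a dictionary of size $N$.*

*(ii) Suppose the cone of a dictionary approximates $\mathcal F_d^s$ within $\varepsilon$ on $[0,1)^d$. For any universal kernel on $\mathcal X$, some dictionary of the same size, consisting of finite kernel expansions, achieves $2\varepsilon$ on $\mathcal X$.*

*Proof.* (i) By Farkas' lemma, $\psi(z)=A^\top\phi(z)$ for some $\phi(z)\ge0$. Choose $\phi(z)$ supported on the first linearly independent set of rows that works. Then $\phi$ is bounded and Borel, and $\alpha^\top\psi=(A\alpha)^\top\phi$.

(ii) Replace each $\phi$ by the continuous function $z\mapsto\int_{[0,1)^d}\phi((1-\eta)z+\eta y)\,dy$. For small $\eta$, equicontinuity of the targets gives error at most $3\varepsilon/2$. Normalize the nonzero elements to have maximum 1. All coefficients used are then at most $1+3\varepsilon/2$. Finally, approximate each $\phi+\eta'$ within $\eta'$ by a kernel expansion, with $\eta'$ small. ■

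Put $\lambda=1/\binom{d+2}{2}$. By a quadratic we mean a polynomial of degree at most two.

**Lemma 2** (Nearly constant pieces). *For any partition of a bounded set into $n$ Borel cells, there is a dictionary of size $O_d(n)$ with the following property. Its cone contains every function that, on each cell, is a quadratic $q$ with $|q-c|\le\lambda c$ for some constant $c\ge0$.*

*Proof.* On a cell, take an Auerbach basis $(e_i)$ of the quadratics under the supremum norm. Then $|e_i|\le1$, and $q-c=\sum b_ie_i$ with $|b_i|\le\lambda c$. Hence
$$q=\sum_i|b_i|(1\pm e_i)+\Big(c-\sum_i|b_i|\Big)$$
is a non-negative combination of $1$ and the functions $1\pm e_i$. ■

## 3 The Size of Linear Non-Negative Models

**Theorem 1** (Exact exponent). *Let $d\ge1$ and $s>0$, and assume that $d\ge9$ or $s\le3$. Put $\gamma_*=\max\{d/s,(d-3)/2\}$. For every $\gamma>\gamma_*$ there are $c,C>0$ such that, for all small $\varepsilon$,*
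$$c\,\varepsilon^{-\gamma_*}\le N(\mathcal F_d^s,\varepsilon)\le C\,\varepsilon^{-\gamma}.$$

Throughout, $m=d-1$, and points are written $(x,t)\in\mathbb R^m\times\mathbb R$.

### 3.1 Lower Bound

Let $d\ge2$. The hard targets are
$$\mathcal Q_d=\{f_{a,b}=(t-a\cdot x-b)^2:\ (a,b)\in\Theta\},\qquad \Theta=[0,\tfrac1{4m}]^m\times[0,\tfrac14].$$
For a bounded, compactly supported Borel function $\phi$ on $[0,1]^m\times\mathbb R$, define its Radon transform
$$T\phi(a,v)=\int_{[0,1]^m}\phi(x,v+a\cdot x)\,dx,\qquad a\in[0,1]^m.$$
For $\delta>0$, we detect a double zero with the operator
$$Dq(v)=q(v+\delta)-8q(v)-\tfrac18q(v+2\delta).$$
If $q(v)=(v-b)^2$, then $Dq(b)=\delta^2/2$.

Testing each rank-one term of a factorization against signed weights is standard in extension complexity [13]. The $L^2$ smoothing of the Radon transform is classical, and underlies the high–low method in incidence geometry [4]. Smoothing alone is insufficient here, because a smooth function can have a double zero. We use positivity again after each of the $m$ integrations.

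**Lemma 3** (One-sided smoothing). *If $\phi\ge0$, then $\|(DT\phi)_+\|_2\le(4\pi\delta)^{m/2}\|\phi\|_2$.*

*Proof.* Given $q\ge0$, put
$$\mu(v)=\tfrac19\min\{q(v),q(v+\delta)\},\qquad g(v)=\mu(v)+8\mu(v-\delta).$$
Then $Dg(v)=-64\mu(v-\delta)-\frac18\mu(v+2\delta)\le0$. Moreover,
$$q(v)-g(v)=\tfrac19\big(q(v)-q(v+\delta)\big)_++\tfrac89\big(q(v)-q(v-\delta)\big)_+.$$
Thus, with any other variables treated as parameters,
$$q=g+q',\qquad Dg\le0,\qquad q'\ge0,\qquad\|q'\|_2\le\|q(\cdot+\delta)-q\|_2.\tag{2}$$

Factor $T=T_m\cdots T_1$, where
$$T_iq(\dots,a_i,\dots,v)=\int_0^1q(\dots,x_i,\dots,v+a_ix_i)\,dx_i.$$
Take the Fourier transform in $v$. Plancherel's theorem in $x_i$ gives
$$\int_0^1|\widehat{T_iq}(a_i,\xi)|^2\,da_i\le|\xi|^{-1}\int_0^1|\hat q(x_i,\xi)|^2\,dx_i.$$
Since $|e^{2\pi i\delta\xi}-1|^2\le4\pi\delta|\xi|$, we obtain
$$\|T_iq(\cdot+\delta)-T_iq\|_2\le(4\pi\delta)^{1/2}\|q\|_2.\tag{3}$$

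Set $q_0=\phi$, and use (2) to write $T_iq_{i-1}=g_i+q_i$ for $i=1,\dots,m$. Each $T_i$ is positive and commutes with $D$, so $DT_m\cdots T_{i+1}g_i\le0$. Therefore
$$DT\phi\le Dq_m\le q_m(\cdot+\delta).$$
By (2) and (3), $\|q_m\|_2\le(4\pi\delta)^{m/2}\|\phi\|_2$. ■

**Theorem 2** (Squares of affine functions). *For $d\ge2$ and all small $\varepsilon$,*
$$N(\mathcal Q_d,\varepsilon)\ge c_d\,\varepsilon^{-\max\{(d-1)/4,\ (d-3)/2\}}.$$

*Proof.* By Lemma 1, the approximants have the form $g_{a,b}=\sum_{j=1}^Nc_j(a,b)\phi_j$ with $c_j,\phi_j\ge0$. Allowing error $2\varepsilon$, we may take the $c_j$ constant on the cells of a fine grid. Extend the $\phi_j$ by zero, and put $\delta^2=80\varepsilon$. For $\delta\le1/4$,
$$\sum_jc_j(a,b)\,DT\phi_j(a,b)\ge\frac{\delta^2}2-\frac{73}{8}\cdot2\varepsilon\ge\frac{\delta^2}4.\tag{4}$$

The left side involves only the three hyperplanes $t-a\cdot x-b\in\{0,\delta,2\delta\}$. On them, $c_j\phi_j\le g_{a,b}\le5\delta^2$. For $k\in\mathbb Z$, define
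$$B_{jk}=\{2^k\le c_j<2^{k+1}\}\subset\Theta,\qquad\phi_{jk}=\phi_j\,\mathbf 1\{2^k\phi_j\le5\delta^2\}.$$
Then $DT\phi_j=DT\phi_{jk}$ on $B_{jk}$. Integrating (4) over $\Theta$ and applying Lemma 3 gives
$$\delta^2\le C\delta^{m/2}\sum_jE_j,\qquad E_j=\sum_k2^k|B_{jk}|^{1/2}\|\phi_{jk}\|_2.\tag{5}$$

Summing geometric series pointwise yields
$$\sum_k4^k\|\phi_{jk}\|_2^2\le C\delta^4,\qquad\sum_k2^k\|\phi_{jk}\|_2^2\le10\delta^2\|\phi_j\|_1.$$

The first estimate and Cauchy–Schwarz give $E_j\le C\delta^2$. By (5), $N\ge c\,\delta^{-m/2}$.

The second estimate, together with $\sum_k2^k|B_{jk}|\le\|c_j\|_1$, gives $E_j\le C\delta(\|c_j\|_1\|\phi_j\|_1)^{1/2}$. Also,
$$\sum_j\|c_j\|_1\|\phi_j\|_1=\int_\Theta\int_{\mathcal X}g_{a,b}\le2.$$
Hence $\sum_jE_j\le C\delta\sqrt N$, and (5) gives $N\ge c\,\delta^{2-m}$. Substituting $\delta^2=80\varepsilon$ in the two bounds proves the theorem. ■

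### 3.2 Construction for Targets Vanishing on a Hypersurface

Let $d\ge1$, $2<s\le3$ and $\Omega=[0,1)^m\times[-1,1)$. Let $\mathcal G_\kappa$ consist of the non-negative $G\in C^2(\overline\Omega)$ such that

- $[G]\le\kappa$;
- $G(x,\tau(x))=0$ for some $C^1$ function $\tau:[0,1]^m\to[-\frac12,\frac12]$;
- $\partial_t^2G(0,\tau(0))=2$.

For $0<\varepsilon\le1$, tile $\Omega$ by dyadic cubes with side in $(\varepsilon^{1/s}/2,\varepsilon^{1/s}]$. On each cube, let $\Pi_\varepsilon G$ be the quadratic Taylor polynomial of $G$ at its center.

**Theorem 3** (Exact representation). *Let $2<s\le3$ and $\gamma>\max\{d/s,(d-3)/2\}$. There are $\kappa,C>0$ such that, for each $\varepsilon\in(0,1]$, the cone of some dictionary of size at most $C\varepsilon^{-\gamma}$ contains $\Pi_\varepsilon G+\varepsilon$ for every $G\in\mathcal G_\kappa$.*

We cover the zero set by thin boxes, called packets. On each packet the problem is a rescaled copy of itself. We let many packets, stacked along a paraboloid, share a single model. Using that model on one packet also produces copies on the others. Convexity keeps these copies away from the zero set, a device familiar from Behrend's construction [1]. The next lemma bounds how many copies can overlap.

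**Lemma 4** (Lattice points in a thin shell). *Let $m\ge4$, $J\ge2$ and $y\in\mathbb R^m$. At most $C_mJ^{m-2}\log J$ vectors $j\in\mathbb Z^m$ with $|j|_\infty\le J$ have $|j|^2-y\cdot j$ in a given unit interval.*

*Proof.* Fix all but four coordinates. Let $\nu(n)$ count the pairs $(j_1,j_2)$ with $\sum_{i=1}^2(j_i^2-y_ij_i)\in[n,n+1)$, and define $\nu'$ likewise for $(j_3,j_4)$. The remaining count is at most $3\|\nu\|_2\|\nu'\|_2$. It suffices to show that $\|\nu\|_2^2\le CJ^2\log J$.

For two pairs counted by the same $\nu(n)$, let $h\in\mathbb Z^2$ be their difference and $u$ their sum. Then $|h\cdot u-h\cdot(y_1,y_2)|<1$. The case $h=0$ contributes $O(J^2)$.

Otherwise write $h=gh_0$ with $g\ge1$ and $h_0$ primitive. The integer $h\cdot u$ has at most two possible values, each attained by $O(J/|h_0|)$ vectors $u$. Summing over $|h_0|_\infty\le2J/g$ gives $O(J^2/g)$. Summing over $g\le2J$ finishes the proof. ■

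*Proof of Theorem 3.*

**Step 1: Parameters.** Choose $\beta\ge0$ such that
$$\beta<1-\frac2s,\qquad\beta\max\{4,d-3\}<2,\qquad d-1-\beta(d-3)<2\gamma.\tag{6}$$
For $d\le3$, take $\beta=0$, since $d-1\le2d/s$. For $d\ge4$, take $\beta$ just below $\min\{1-2/s,\,2/(d-3)\}\le1/3$. This works because $d-1-\beta(d-3)$ equals $d-3$ at $\beta=2/(d-3)$, and equals $2d/s+2-6/s\le2d/s$ at $\beta=1-2/s$.

Let $w$ be a small power of two. Let $\theta$ be the power of two in $[w^\beta,2w^\beta)$. Put $\rho=w/(L\theta)$, where $L\ge4d$ is a fixed power of two. We may assume $32w\le\theta^2$. Constants $C$ below are independent of $w$, while constants $C_w$ may depend on it. We choose $\kappa$ small after $w$.

Let $G\in\mathcal G_\kappa$, and let $\ell$ be the tangent affine function of $\tau$ at $0$. The gradient of $G$ vanishes on the graph of $\tau$. Differentiating this identity shows that the quadratic Taylor polynomial of $G$ at $(0,\tau(0))$ is $u^2$, where $u=t-\ell(x)$. For small $\kappa$, therefore,
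$$|G-u^2|\le\frac{w^2}{16},\qquad1\le\partial_t^2G\le4,\qquad|\Pi_\varepsilon G-G|\le\frac{\lambda\varepsilon}{10}.\tag{7}$$
In particular, $|\tau-\ell|\le w/4$, $|\ell|\le1$, $|\nabla\ell|_\infty\le2$, and $\|G\|_{C^2}\le C$.

**Step 2: Packets and families.** Each triple $(z,p,b)\in\rho\mathbb Z^m\times\theta\mathbb Z^m\times\frac w4\mathbb Z$ defines a *packet* $P=A_P(\Omega)$, where
$$A_P(x,t)=(z+\rho x,\ b+\rho\,p\cdot x+wt).$$
A *stack* is a maximal set of packets with the same $z$ and $p$ whose values of $b$ are congruent modulo $4w$ and lie in one interval $[k\theta^2/8,(k+1)\theta^2/8)$, $k\in\mathbb Z$. The packets of a stack are disjoint.

The group $\mathbb Z^m$ acts on triples by
$$(z,p,b)\mapsto\big(z+\theta j,\ p+2\theta j,\ b+\theta\,p\cdot j+\theta^2|j|^2\big).$$
This changes $b$ by a multiple of $\theta^2$, so it maps stacks to stacks. A *family* is the set of all packets in an orbit of stacks.

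Keep only the families containing a triple with $z\in[0,1)^m$, $|p|_\infty\le3$ and $|b|\le2$. Each contains a stack with $p\in\{0,\theta\}^m$ and $|z|,|b|\le C$. The number of these families is therefore
$$n_w\le C\rho^{-m}\theta^{-2}\le Cw^{-(d-1)+\beta(d-3)}.\tag{8}$$
At most $C_w$ of their packets meet $\Omega$.

**Step 3: Sharing a model.** Let $S(\varepsilon)$ be the least size of a dictionary whose cone contains $\Pi_\varepsilon G+\varepsilon$ for all $G\in\mathcal G_\kappa$. It is finite by Lemma 2, applied on a fine enough grid.

Let $\varepsilon\le w^2/4$ and $\varepsilon'=\varepsilon/(4w^2)$, and take a dictionary attaining $S(\varepsilon')$. For each of its elements $\phi$ and each family $\mathcal P$, form the function
$$\sum_{P\in\mathcal P}\mathbf 1_P\cdot\phi\circ A_P^{-1}\quad\text{on }\Omega.\tag{9}$$
This gives $n_wS(\varepsilon')$ functions, none depending on the target.

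Now fix $G$. Choose $p\in\theta\mathbb Z^m$ with $\nabla\ell=p+\theta y$ and $|y|_\infty\le1/2$. For each $z\in\rho\mathbb Z^m\cap[0,1)^m$, choose $b\in\frac w4\mathbb Z$ nearest to $\ell(z)$. Call the resulting packets *active*. For $\xi\in[0,\rho]^m$,
$$|b+p\cdot\xi-\ell(z+\xi)|\le w/8+m\theta\rho/2\le w/4.\tag{10}$$
The active packets are thus disjoint, cover $\{|u|<3w/4\}$, and lie in $\{|u|\le5w/4\}\subset\Omega$.

For an active packet $P$, put
$$a_P=\tfrac12\partial_t^2G(z,\tau(z))\in[\tfrac12,2],\qquad G_P=\frac{G\circ A_P}{a_Pw^2}.$$
By (10) and $|\tau-\ell|\le w/4$, the zero graph of $G_P$ has height at most $1/2$. The linear part of $A_P$ has norm at most $Cw/\theta$. The first inequality of (6) then gives, for small $w$,
$$[G_P]\le C\kappa(w/\theta)^sw^{-2}\le\kappa.$$
Hence $G_P\in\mathcal G_\kappa$.

Consequently $g_P=a_Pw^2(\Pi_{\varepsilon'}G_P+\varepsilon')$ lies in the cone of the smaller dictionary. By (7), $0\le g_P\le2w^2$. The cone of the functions (9) therefore contains
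$$H=\sum_{P\text{ active}}\ \sum_{P'\text{ in the family of }P}\mathbf 1_{P'}\cdot g_P\circ A_{P'}^{-1}.$$
Call the terms with $P'\ne P$ *copies*.

**Step 4: The copies fit below the target.** Let $P=(z,p,b)$ be active. A packet in its family is obtained by applying some $j\in\mathbb Z^m$ and then shifting vertically by $4wn$, where $n\in\mathbb Z$ and $|4wn|<\theta^2/8$. At a point of that packet, write $x=z+\theta j+\xi$ with $\xi\in[0,\rho)^m$. By (10),
$$u=\theta^2(|j|^2-y'\cdot j)+4wn+e,\qquad y'=y-\frac{2\xi}\theta,\qquad|e|\le\frac{5w}4.\tag{11}$$
Here $|y'|_\infty\le5/8$. The vector $\xi$ is $x$ modulo $\rho\mathbb Z^m$, so $y'$ does not depend on $P$ or $j$. For a given point and a given $j$, the corner $z$ is determined and at most one $n$ is possible.

A copy with $j=0$ has $n\ne0$, so $|u|\ge11w/4$. It contributes at most $2w^2\le u^2/3$.

For a copy with $j\ne0$, put $U=u/\theta^2$. Since $|j|_1\le|j|^2$, equation (11) gives
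$$\big||j|^2-y'\cdot j-U\big|\le\tfrac14,\qquad|j|^2/8\le U\le2\theta^{-2}.$$
In particular, $u\ge4w$. Apply Lemma 4 with $J=\max\{2,\sqrt{8U}\}$, or the trivial bound $CJ^m$ if $m\le3$. The number of possible $j$ is at most
$$CU^2\,\theta^{-\max\{0,m-6\}}\log(2/\theta).$$
These copies contribute in total at most
$$Cu^2\,w^2\,\theta^{-\max\{4,d-3\}}\log(2/\theta).$$
By the second inequality of (6), this is at most $u^2/9$ for small $w$.

Thus no copy meets an active packet, and $H\le4u^2/9$ outside the active packets.

**Step 5: Exact cancellation.** Put $r=\Pi_\varepsilon G+\varepsilon-H$. Cut $\Omega$ along the hyperplanes of the grid of $\Pi_\varepsilon$. Cut it also along the images under $A_P$ of the grid hyperplanes of $\Pi_{\varepsilon'}$, for every retained packet $P$ that meets $\Omega$.

There are at most $C_w\varepsilon^{-1/s}$ hyperplanes, and hence at most $C_w\varepsilon^{-d/s}$ cells, counting faces of all dimensions. The partition does not depend on $G$, and $r$ is quadratic on each cell.

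On an active packet $P$, put $c=\varepsilon(1-a_P/4)\ge\varepsilon/2$. By (7),
$$|r-c|\le\frac{\lambda\varepsilon}{10}+a_Pw^2\,\frac{\lambda\varepsilon'}{10}\le\lambda c.$$

Outside the active packets we have $|u|\ge3w/4$, so $G\ge8u^2/9$. Step 4 gives
$$r\ge G-H\ge4u^2/9\ge w^2/4.$$
On each cell the quadratic $r$ has gradient at most $C_w$, and the cell has diameter at most $C\varepsilon^{1/s}$. Its oscillation is therefore at most $\lambda w^2/4$ once $\varepsilon\le\varepsilon_0(w)$, where $\varepsilon_0(w)\le w^2/4$.

Lemma 2 now represents $r$ exactly, using a fixed dictionary of size $C_w\varepsilon^{-d/s}$.

**Step 6: The recursion.** We have proved that
$$S(\varepsilon)\le C_w\varepsilon^{-d/s}+n_w\,S\big(\varepsilon/(4w^2)\big)\qquad(\varepsilon\le\varepsilon_0).$$
By (8) and the last inequality of (6), we may fix $w$ so small that $n_w(4w^2)^\gamma\le1/2$. On $[\varepsilon_0,1]$, Lemma 2 on one fine dyadic grid bounds $S$ uniformly. Iterating the recursion shows that $\varepsilon^\gamma S(\varepsilon)$ is bounded. ■

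### 3.3 General Targets

We reduce to Theorem 3 by the localization and induction on dimension of Fefferman and Phong [7].

*Proof of Theorem 1.*

**Lower bound.** Place about $c\varepsilon^{-d/s}$ disjoint bumps of height $3\varepsilon$ in $\mathcal X$, so that every subsum lies in $\mathcal F_d^s$. If a dictionary has fewer elements, some nonzero signed measure on the bump centers annihilates it. We may assume that its positive part carries at least half of its total variation. The sum of the bumps at the positive atoms is then at distance at least $3\varepsilon/2$ from the cone. Hence $N(\mathcal F_d^s,\varepsilon)\ge c\varepsilon^{-d/s}$.

For $d\ge2$, multiply the members of $\mathcal Q_d$ by a small constant and a smooth non-negative cutoff equal to 1 on $\mathcal X$. The products lie in $\mathcal F_d^s$, so Theorem 2 supplies the other lower bound.

**Upper bound.** For $s\le2$, use multilinear interpolation. For $s>3$ and $d\ge9$, use $\mathcal F_d^s\subset C\mathcal F_d^3$ and $d/3\le(d-3)/2$. It remains to treat $2<s\le3$. By Lemma 1 we may work on $[0,1)^d$, and it suffices to achieve error $C\varepsilon$. We induct on $d$, the case $d=0$ being trivial.

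We use the following observation. Suppose that $F\ge0$ on $\mathbb R^d$, and that $[F]$, $F(0)$ and all $\partial_i^2F(0)$ are at most 1. Then
$$|\nabla F(0)|+|\nabla^2F(0)|\le C.\tag{12}$$
Indeed, adding the Taylor expansions at $y$ and $-y$ for unit vectors $y$ gives $\nabla^2F(0)\succeq-CI$. The trace is bounded above, so the Hessian is bounded. The separate expansions then bound the gradient.

Fix $f\in\mathcal F_d^s$ and a large constant $A>1$. For a dyadic cube with lower corner $z$ and side $h\in[\varepsilon^{1/s},1]$, put
$$M=\max\{f(z),\ h^2\partial_1^2f(z),\dots,h^2\partial_d^2f(z)\}.$$
Select the maximal cubes with $M\ge Ah^s$. The unit cube is not selected.

On a cube with $M<Ah^s$, applying (12) to $f(z+h\,\cdot)/(Ah^s)$ bounds both $f$ and $h^2|\nabla^2f|$ by $CAh^s$. Thus $f\le CA\varepsilon$ outside the selected cubes, where we approximate it by zero. Applying the same bound to parents shows that $M\le CAh^s$ on each selected cube.

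On a selected cube, put $F=f(z+h\,\cdot)/M$ and $\eta=\varepsilon/h^s\le1$. Then
$$F\ge0,\qquad[F]\le1/A,\qquad\max\{F(0),\partial_1^2F(0),\dots,\partial_d^2F(0)\}=1.$$
We claim that one dictionary of size $C\eta^{-\gamma}$ approximates every such $F$ within $C\eta$ on $[0,1)^d$. Fix a small constant $c_0$.

*Case 1: all $\partial_i^2F(0)\le c_0$.* Then $F(0)=1$. If $c_0$ is small and $A$ is large, $F\ge1/2$ on the unit cube. Otherwise, letting $c_0\to0$ and $A\to\infty$ and using (12), we would obtain a non-constant, non-negative quadratic on $\mathbb R^d$ whose Hessian has no positive diagonal entry. This is impossible. Lemma 2 therefore applies to the piecewise Taylor approximation of $F$ on a grid of mesh $c\eta^{1/s}$.

*Case 2: some $\partial_i^2F(0)>c_0$.* Call that coordinate $t$. By (12), $|\partial_tF(x,0)|\le C_1$ on $[-1,2]^m$. Put $B=1+4C_1/c_0$. For large $A$, we have $c_0/2\le F_{tt}\le2$ on $[-1,2]^m\times[-B,B]$. Hence $F(x,\cdot)$ has a unique minimizer $\tau(x)$ on $[-B,B]$. The function $\tau$ is $C^1$, with $|\tau|\le B/2$ and $|\nabla\tau|\le C$.

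Put $F_0(x)=F(x,\tau(x))\ge0$. Implicit differentiation gives
$$\nabla^2F_0=\big(F_{xx}-F_{xt}F_{xt}^\top/F_{tt}\big)(x,\tau(x)).$$
It follows that $[F_0]\le C/A$, with $C$ independent of $A$. After a cutoff, $F_0$ lies in $C\mathcal F_{d-1}^s$, so the induction hypothesis applies to it.

For large $A$, the function
$$\frac{F(x,Bt)-F_0(x)}{B^2F_{tt}(0,\tau(0))/2}$$
lies in $\mathcal G_\kappa$, so Theorem 3 approximates $F-F_0$. The union of the dictionaries for both cases and all $d$ choices of coordinate proves the claim.

Finally, place a rescaled copy of this dictionary on every dyadic cube of side $h\ge\varepsilon^{1/s}$. The selected cubes are disjoint, so the error is at most $C\varepsilon$. Since $s\gamma>d$, the total size is at most
$$C\sum_{h\text{ dyadic}}h^{-d}(\varepsilon/h^s)^{-\gamma}\le C\varepsilon^{-\gamma}.\qquad■$$

## 4 Consequences

### 4.1 Kernel Models

By Lemma 1, every universal kernel admits linear non-negative models that attain the exponent of Theorem 1, with size counted in inequalities. These models can be as smooth as the kernel.

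Conversely, Theorem 2 applies to every kernel, every fixed set of centers and every constraint matrix. A quadratic model [11] with the $d+1$ affine features represents $\mathcal Q_d$ exactly. For $d\ge2$, a linear model needs a power of $1/\varepsilon$ inequalities to approximate the same functions, whereas logarithmically many suffice for $d=1$ [2].

### 4.2 Semi-Definite Constraints

Let $\mathbb S_+^n$ be the cone of positive semi-definite $n\times n$ matrices. Let $L_n(\varepsilon)$ be the least number of inequalities defining a polyhedral cone that has a linear image $P$ with
$$\{X+\varepsilon\operatorname{tr}(X)I:\ X\in\mathbb S_+^n\}\subset P\subset\mathbb S_+^n.$$

**Corollary 1** (Linearizing a semi-definite constraint). *For fixed $n\ge3$ and small $\varepsilon$,*
$$L_n(\varepsilon)\ge c_n\,\varepsilon^{-\max\{(n-2)/4,\ (n-4)/2\}}.$$
*For fixed $n\ge8$, $L_n(\varepsilon)=\varepsilon^{-(n-4)/2+o(1)}$.*

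*Proof.* Put $d=n-1$ and $\tilde z=(1,z)$. The functions $z\mapsto\tilde z^\top X\tilde z$ with $X\in P$ form a model that approximates $\mathcal Q_d$ within $C\varepsilon$. Theorem 2 gives the lower bound.

For the upper bound, let $d\ge7$ and $\gamma>(d-3)/2$. Run the proof of Theorem 3 with $\kappa=0$, that is, for exact squares $G=(t-\ell)^2$. This class is preserved by the rescaling in Step 3, so the first inequality of (6) is unnecessary. Also $\Pi_\varepsilon G=G$ on any grid, so $s$ may be taken large enough that $d/s<\gamma$. With $\beta$ just below $2/(d-3)$, we obtain a dictionary of size $C\varepsilon^{-\gamma}$ that represents every such $G+\varepsilon$ exactly.

Now let $a\in\mathbb R^n$ be a unit vector, and consider
$$q(z)=(a\cdot\tilde z)^2+\varepsilon|\tilde z|^2\quad\text{on }[-1,1]^d.$$
If all coefficients of $z$ in $a\cdot\tilde z$ have modulus at most $1/(4d)$, then $q\ge1/4$, and Lemma 2 on a fixed grid represents $q$.

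Otherwise, one of $d$ fixed affine embeddings of the cube into $\Omega$ turns $(a\cdot\tilde z)^2$ into a bounded multiple of some $G\in\mathcal G_0$. We can then represent $(a\cdot\tilde z)^2+\varepsilon_1$ for some $\varepsilon_1\in(0,\varepsilon/2]$. Lemma 2 on a fixed grid represents the remainder $\varepsilon|\tilde z|^2-\varepsilon_1$.

Thus the cone of one dictionary of size $C\varepsilon^{-\gamma}$ contains every such $q$. Let $P$ consist of the symmetric matrices whose quadratic form, restricted to each of the $n$ faces $\{y_i=1\}$ of $[-1,1]^n$, lies in that cone. The set $P$ is described by linear equations and $Cn\varepsilon^{-\gamma}$ non-negative auxiliary variables. It lies in $\mathbb S_+^n$ and contains each $aa^\top+\varepsilon I$. The spectral theorem gives the required inclusion. ■

In particular, the logarithmic construction of [2] has no analogue even for $3\times3$ matrices.

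## 5 Discussions

For $d\ge9$, the best worst-case uniform error of a linear non-negative model of size $N$ on $\mathcal F_d^s$ is
$$N^{-\min\{s/d,\ 2/(d-3)\}+o(1)}.$$
At the level of exponents, linearity therefore costs nothing up to smoothness $2d/(d-3)$, and further smoothness cannot be used.

The construction explains the number three. Stacking packets across the zero set saves a factor $w^{-1}$. Far from the zero set, the target exceeds the height of a copy by a factor $w^{-2}$, so that many copies may overlap. Theorem 2 shows that no model improves on the resulting exponent.

**Future Work and Limitations.** For $d\le8$ and $s>3$ we have not determined the exponent. When $2\le d\le8$, our bounds place it between $\max\{d/s,(d-1)/4,(d-3)/2\}$ and $d/3$. The exponent in Corollary 1 remains open for $3\le n\le7$.

The results concern uniform error and models fixed before the target is known. They do not cover centers chosen from target-dependent data, or integrated losses. The upper bound uses non-negativity of the target beyond the cube, and Lemma 1 does not bound the number of kernel centers. The constants in the construction are large, so finding a practical model with the same exponent is a separate problem.
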